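\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptionA}{Assumption A}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Prox}{\operatorname{Prox}}

\title{Tangent patterns limit recovery by convex regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ is fixed and the sample size $n$ grows, one proximal step with the Lasso or SLOPE penalty can be tuned to recover the pattern of every signal with limiting probability close to one. We ask for which other patterns such a regularizer exists. We prove that if $N$ sheets of a model become tangent to each other, then every $\sqrt n$-consistent estimator built from non-random convex penalties has worst-case limiting recovery probability at most $1/N$. This holds for every positive definite design covariance and for any number of proximal steps, although a non-convex estimator recovers every signal. The bound is sharp: for cones over finitely many analytic closed curves on the sphere in $\R^3$, the optimal value is exactly $1/N$, where $N$ is the largest number of curves tangent at one point. For finitely many smooth cones in any dimension, the optimal value is one if they intersect cleanly, and at most one half otherwise.

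It follows that these estimators can recover the support or the rank of an $m\times q$ matrix, but not both. The worst-case probability of joint recovery is below $3\cdot10^{-12}$ for $10\times10$ matrices. As $m\to\infty$ and $q/m\to\infty$, it is at most $2^{-(1-o(1))mq}$, which has the exponent of a blind guess. For Gaussian directed acyclic graphs on $2h\ge4$ vertices it is at most $2/(h!)^2$.
\end{abstract}

\section{Introduction}

Let the data follow the regression model $y=X\beta^0+\varepsilon$. The $n$ rows of $X$ are i.i.d.\ centered vectors in $\R^p$ with a positive definite covariance $C$. The noise is independent of $X$ and has i.i.d.\ centered entries of variance $\sigma^2>0$. Given a convex penalty $f_n$, the signal is estimated by
\begin{equation}\label{objective}
\hat\beta_n=\operatorname*{argmin}_{\beta\in\R^p}\ \frac12\|y-X\beta\|^2+f_n(\beta).
\end{equation}
To describe the structure we want to find, fix finitely many closed sets $M_1,\dots,M_k$ in the parameter space, and call
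\[
I(\beta)=\{i:\beta\in M_i\}
\]
the \emph{pattern} of $\beta$. Coordinate hyperplanes give the support, and the sets of matrices of bounded rank give the rank. If $M_i$ is the set on which the $i$th linear piece of a polyhedral penalty is maximal, we obtain the patterns of Hejn\'y, Wallin, Bogdan and Kos \cite{HWBK}.

Those authors keep $p$ fixed and take $f_n=\sqrt n f$, as in \cite{KF}. For penalties that are polyhedral up to a smooth term, they compute the limit of $\P[I(\hat\beta_n)=I(\beta^0)]$; see \cite{HWB} for other losses. They also analyze the two-step estimator
\begin{equation}\label{twostep}
\hat\beta_n=\Prox_{n^{-1/2}\alpha f}\big(\hat\beta_n^{(1)}\big),\qquad
\Prox_g(x)=\operatorname*{argmin}_{\beta}\ \frac12\|x-\beta\|^2+g(\beta),
\end{equation}
where $\hat\beta^{(1)}_n$ is, for instance, the least squares estimator. For Lasso and SLOPE, its limiting recovery probability is at least $1-2e^{-c\alpha^2}$ \cite[Theorem 3.10]{HWBK}. Since there are finitely many patterns, one constant $c>0$ serves all signals. The Fused Lasso lacks this property, but acquires it after a change of weights \cite[Proposition 4.4]{HWBK}. It is natural to ask whether a failing penalty can always be repaired by a better convex penalty or by further steps. We measure success as follows.

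\begin{definition}
The \emph{limiting recovery probability} of $(\hat\beta_n)$ at $\beta^0$ is
\[
\pi(\beta^0)=\liminf_{n\to\infty}\P_{\beta^0}\big[I(\hat\beta_n)=I(\beta^0)\big].
\]
Its \emph{worst-case} value is $\inf_{\beta^0}\pi(\beta^0)$.
\end{definition}

The signal is fixed before $n$ grows, so there is no information-theoretic obstacle. Indeed, project $\hat\beta_n^{(1)}$ onto the intersection of those $M_i$ that lie within distance $n^{-1/4}$ of it. With probability tending to one, these are exactly the sets that contain $\beta^0$. This non-convex estimator is $\sqrt n$-consistent and has $\pi\equiv1$.

Our main result, Theorem~\ref{main}, shows that convexity is an obstacle. If $N$ sheets of the model become tangent, then every $\sqrt n$-consistent estimator built from non-random convex penalties has $\inf\pi\le1/N$. The penalties need not be polyhedral, symmetric or partly smooth, and they may change with $n$ and depend on $C$. The reason is that signals on different sheets are recovered for almost disjoint sets of values of the noise. Scaling a fixed norm more strongly in \eqref{objective} does not help for generic $C$ (Proposition~\ref{strong}).

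In the other direction, we construct regularizers. For smooth cones, a worst-case probability close to one is attainable exactly when the cones intersect cleanly (Theorem~\ref{clean}). For cones over analytic closed curves in $\R^3$, the optimal value is exactly $1/N$ (Theorem~\ref{exact}). Finally, $N$ is very large in familiar models. It is exponential in $p$ for sparse low-rank matrices (Theorem~\ref{matrices}), and it grows factorially with the number of vertices for directed graphical models (Proposition~\ref{dags}).

Our starting point was the parabola and its tangent line in \cite[Appendix A.5]{HWBK}, which is used there to show that patterns may fail to converge for one particular penalty. The mechanism we find resembles the staircase problem of the Fused Lasso \cite{RW}, but no choice of penalty removes it. The closest earlier work is that of Evans \cite{Evans}. He identifies common tangent spaces, in particular those of directed graphical models, as a source of difficulty in model selection. He proves that such models are hard to distinguish under local alternatives, and that no reparametrization makes them simultaneously convex. Non-convexity of the models does not by itself bound $\pi$, because convex penalties can select non-convex sets, as the nuclear norm does \cite{Bach}. Irrepresentability conditions \cite{ZY,VPF} describe when a given regularizer succeeds at a given signal. The lower bounds in \cite{OJFEH,KSJ} concern the number of measurements needed by combinations of given norms, and those in \cite{CM} concern the estimation error in high dimensions. To our knowledge, Theorem~\ref{main} is the first bound on the limiting recovery probability of tangent models that covers all convex penalties. The longer constructions are deferred to Appendix~\ref{appendix}.

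\section{Asymptotics for convex procedures}

Let the parameter space $\Theta\subset\R^p$ be open. Unless stated otherwise, $\Theta=\R^p$. A set-valued map $\mathcal A$ is \emph{monotone} if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in\mathcal A(x)$ and $v'\in\mathcal A(x')$. The following assumption contains all that we use about an estimator.

\begin{assumptionA}
There are non-random monotone maps $\mathcal A_n$, and positive definite matrices $C(\beta)$ and $\Sigma(\beta)$ depending continuously on $\beta\in\Theta$, such that under every $\beta^0\in\Theta$:
\begin{enumerate}
\item[i)] $\hat u_n:=\sqrt n(\hat\beta_n-\beta^0)=O_P(1)$;
\item[ii)] there are random vectors $W_n\overset{d}{\to}\mathcal N(0,\Sigma(\beta^0))$, $x_n\overset{P}{\to}\beta^0$ and
\[
\xi_n=W_n-C(\beta^0)\hat u_n+o_P(1)
\]
with $\P[\xi_n\in\mathcal A_n(x_n)]\to1$.
\end{enumerate}
\end{assumptionA}

\begin{example}\label{procedures}
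In each of the following cases, i) implies ii).

a) \emph{Penalized least squares.} For \eqref{objective} with any non-random proper convex $f_n$, take $\mathcal A_n=n^{-1/2}\partial f_n$, $x_n=\hat\beta_n$, $W_n=X^T\varepsilon/\sqrt n$ and $\xi_n=X^T(y-X\hat\beta_n)/\sqrt n$. Then $C(\beta)=C$ and $\Sigma(\beta)=\sigma^2C$. Condition i) holds automatically if $f_n=\sqrt nf$ for a finite convex $f$ \cite[Theorem 2.1]{HWBK}.

b) \emph{Any number of proximal steps.} Suppose $W_n=\sqrt n(\hat\beta_n^{(1)}-\beta^0)\overset d\to\mathcal N(0,\Sigma(\beta^0))$, with $\Sigma$ as above. Let $\hat\beta_n=\Psi_n(\hat\beta_n^{(1)})$, where $\Psi_n$ is non-random and $1$-Lipschitz. This includes \eqref{twostep} and all compositions and averages of proximal maps. Take $\mathcal A_n=\sqrt n(\mathrm{id}-\Psi_n)$, $x_n=\hat\beta_n^{(1)}$ and $C(\beta)=\mathbb I$.

c) \emph{Penalized Gaussian likelihood.} Let $\beta$ be a precision matrix and $S_n$ the sample covariance. Let $\hat\beta_n$ minimize $n(\operatorname{tr}S_n\beta-\log\det\beta)+f_n(\beta)$, with $f_n$ as in a). Take $\mathcal A_n=n^{-1/2}\partial f_n$, $x_n=\hat\beta_n$, $W_n=\sqrt n((\beta^0)^{-1}-S_n)$ and $\xi_n=\sqrt n(\hat\beta_n^{-1}-S_n)$. Here $C(\beta)u=\beta^{-1}u\beta^{-1}$ on the space of symmetric matrices.
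\end{example}

For given patterns and a given sampling model, we write
\[
\pi^*=\sup_{(\hat\beta_n)\text{ satisfying (A)}}\ \inf_{\beta^0\in\Theta}\pi(\beta^0).
\]
Under (A), the error $\hat u_n$ need not converge. The next lemma supplies sets that play the role of the subdifferentials $\partial f(\beta^0)$ in \cite{HWBK}.

\begin{lemma}\label{limits}
Assume (A) and fix $\beta^*\in\Theta$. There are a neighborhood $V$ of $\beta^*$ and $L<\infty$ with the following property. Given $\beta^1,\dots,\beta^N\in V$, every subsequence has a further subsequence along which $(W_n,\hat u_n)\overset d\to(W^i,u^i)$ under $\beta^i$ for each $i$, and the supports $K_i$ of the vectors $W^i-C(\beta^i)u^i$ satisfy
\begin{equation}\label{monotone}
\|v\|\le L,\qquad\langle v-v',\beta^i-\beta^j\rangle\ge0\qquad\text{for all }v\in K_i,\ v'\in K_j.
\end{equation}
\end{lemma}

\begin{proof}
Choose $r>0$ such that the closed ball of radius $r$ around $\beta^*$ lies in $\Theta$, and call the $2p$ points $\beta^*\pm re_l$ test points. By tightness there is $L_0$ such that $\liminf_n\P[\|\xi_n\|\le L_0]\ge1/2$ under each test point. Let $V$ be the ball of radius $r/(2\sqrt p)$ around $\beta^*$.

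By Prokhorov's theorem, we can pass to a subsequence along which $(W_n,\hat u_n)$ converges under every $\beta^i$ and every test point. Let $\beta,\beta'$ be two of these points, and take independent samples under them. With probability tending to one, $\langle\xi_n-\xi_n',x_n-x_n'\rangle\ge0$. The independent limits $\xi,\xi'$ therefore satisfy $\langle\xi-\xi',\beta-\beta'\rangle\ge0$ almost surely, and hence on the product of their supports. This proves the second inequality in \eqref{monotone}, also for the test points.

Given $v\in K_i$, choose a test point $\beta'$ with $\langle v,\beta'-\beta^*\rangle\ge r\|v\|/\sqrt p$. Its limiting support contains some $v'$ with $\|v'\|\le L_0$. Thus
\[
\frac{r\|v\|}{2\sqrt p}\le\langle v,\beta'-\beta^i\rangle\le\langle v',\beta'-\beta^i\rangle\le2rL_0,
\]
and we may take $L=4\sqrt p\,L_0$.
\end{proof}

\section{Pattern and Tangent Space}

All submanifolds are embedded and have no boundary, but their components may differ in dimension. We say that a $C^1$ submanifold $M$ \emph{carries the pattern} at $\beta\in M$ if every point close enough to $\beta$ with pattern $I(\beta)$ lies in $M$. The tangent space $T_\beta M$ then takes the place of the pattern space of \cite{HWBK}.

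\subsection{Stacks}

\begin{definition}\label{stack}
The patterns have a \emph{stack of height $N$} at $\beta^*$ for a positive definite matrix $C$ if the following holds for every $\eta>0$. There are distinct points $\beta^1,\dots,\beta^N$ within distance $\eta$ of $\beta^*$, and submanifolds carrying the pattern at these points, whose tangent spaces $T_1,\dots,T_N$ there satisfy
\begin{equation}\label{orthogonal}
|\langle Ct,\beta^i-\beta^j\rangle|\le\eta\,\|t\|\,\|\beta^i-\beta^j\|\qquad\text{for all }i\neq j,\ t\in T_i.
\end{equation}
\end{definition}

The simplest example consists of the parabolas $\{\beta_2=i\beta_1^2\}$, $i=1,\dots,N$. For small $\tau$, the points $(\tau,i\tau^2)$ lie on a vertical line and have almost horizontal tangents. The next lemma says precisely what we mean by sheets that become tangent. Such sheets form a stack for every $C$.

\begin{lemma}\label{sheets}
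Let $T\subset\R^p$ be a subspace, and let $z_\tau\to\beta^*$ and $0<r_\tau\to0$ as $\tau\downarrow0$. For $i=1,\dots,N$, let $\phi^i_\tau:\{t\in T:\|t\|<r_\tau\}\to T^\perp$ be $C^1$ maps with
\[
\sup\|\phi^i_\tau\|=o(r_\tau),\qquad\sup\|D\phi^i_\tau\|=o(1).
\]
Suppose that for small $\tau$ the $N$ sheets $\{z_\tau+t+\phi^i_\tau(t):t\in T,\ \|t\|<r_\tau\}$ are disjoint, and that each carries the pattern at all of its points. Then there is a stack of height $N$ at $\beta^*$ for every positive definite $C$.
\end{lemma}

\begin{proof}
The subspace $(CT)^\perp$ is a complement of $T$, so it equals $\{Bs+s:s\in T^\perp\}$ for a linear map $B:T^\perp\to T$. For small $\tau$, the map $t\mapsto B\phi^i_\tau(t)$ is a contraction of the closed ball of radius $r_\tau/2$ in $T$. Let $t_i$ be its fixed point and put $\beta^i=z_\tau+t_i+\phi^i_\tau(t_i)$. These points are distinct, tend to $\beta^*$, and lie in $z_\tau+(CT)^\perp$. The tangent spaces of the sheets tend to $T$, which gives \eqref{orthogonal}.
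\end{proof}

\subsection{Pattern recovery}

\begin{theorem}\label{main}
Assume (A), and suppose that the patterns have a stack of height $N$ at $\beta^*\in\Theta$ for $C(\beta^*)$. Then for every $\delta>0$ there are signals $\beta^1,\dots,\beta^N$ within distance $\delta$ of $\beta^*$, not depending on $n$, such that
\[
\limsup_{n\to\infty}\sum_{i=1}^N\P_{\beta^i}\big[I(\hat\beta_n)=I(\beta^i)\big]\le1+\delta.
\]
In particular, $\inf\pi\le1/N$. If there is such a stack at $\beta^*$ for every $C$, then $\pi^*\le1/N$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the law $\mathcal N(0,\Sigma(\beta^*))$, and choose $R$ with $N\gamma(\|w\|>R)<\delta/2$. Take $V$ and $L$ from Lemma~\ref{limits}. For small $\eta$, take $\beta^i\in V$ and $T_i$ from Definition~\ref{stack}. Apply Lemma~\ref{limits} to a subsequence along which the upper limit is attained. Below, $o(1)$ refers to $\eta\to0$. Note that $R$ and $L$ do not depend on $\eta$.

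Under $\beta^i$, a consistent estimator that recovers the pattern lies on the carrying submanifold, up to an event of vanishing probability. Since $\hat u_n$ is tight, its distance from $T_i$ is then $o_P(1)$. By the Portmanteau theorem, the upper limit of the recovery probability along the subsequence is at most $\P[u^i\in T_i]$. Define the compact sets
\[
A_i=\big(K_i+C(\beta^i)T_i\big)\cap\{\|w\|\le R\}.
\]
Almost surely, if $u^i\in T_i$ and $\|W^i\|\le R$, then $W^i\in A_i$. The law of $W^i$ tends to $\gamma$ in total variation as $\eta\to0$. Therefore
\begin{equation}\label{sum}
\sum_i\P[u^i\in T_i]\le\sum_i\gamma(A_i)+\delta/2+o(1).
\end{equation}

We now show that the sets $A_i$ are almost disjoint. Fix $i\ne j$, and let $\nu$ be the unit vector in the direction of $\beta^i-\beta^j$. Write $w\in A_i$ as $v+C(\beta^i)t$ with $v\in K_i$ and $t\in T_i$. By \eqref{monotone}, $\|t\|\le\|C(\beta^i)^{-1}\|(R+L)$. By \eqref{orthogonal},
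\[
|\langle w-v,\nu\rangle|\le\big(\eta+\|C(\beta^i)-C(\beta^*)\|\big)\|t\|=o(1),
\]
uniformly in $w$. The same estimate holds for $w'\in A_j$ and the corresponding $v'\in K_j$. Since $\langle v-v',\nu\rangle\ge0$, there is $\Delta=o(1)$ such that
\[
\langle w-w',\nu\rangle\ge-\Delta\qquad\text{for all }w\in A_i,\ w'\in A_j.
\]
If both $w$ and $w'$ lie in $A_i\cap A_j$, we can interchange them. Hence $A_i\cap A_j$ lies in a slab of width $\Delta$, and $\gamma(A_i\cap A_j)=o(1)$ because $\gamma$ is non-degenerate. Bonferroni's inequality gives
\[
\sum_i\gamma(A_i)\le1+\sum_{i<j}\gamma(A_i\cap A_j)=1+o(1).
\]
Together with \eqref{sum}, this proves the claim for small $\eta$.
\end{proof}

\subsection{Strong scaling}

One may try to avoid Theorem~\ref{main} by giving up the rate $\sqrt n$ and letting the penalty grow faster. For the Lasso, this recovers every signal when $C$ is close to $\mathbb I$ \cite{ZY}. In the presence of a stack, no open set of covariances has this property.

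\begin{proposition}\label{strong}
Suppose that the patterns have a stack of height $2$ at $\beta^*$ for every $C$. Let $f:\R^p\to\R$ be convex with $0\notin\partial f(\beta^*)$, for example any norm if $\beta^*\ne0$. Then for every $C$ in an open dense set of positive definite matrices, there is a signal $\beta^0$ for which the estimator \eqref{objective} satisfies
\[
\P_{\beta^0}\big[I(\hat\beta_n)=I(\beta^0)\big]\to0
\]
whenever $f_n=\alpha_n\sqrt nf$ with $\alpha_n\to\infty$ and $\alpha_n=o(\sqrt n)$.
\end{proposition}

\begin{proof}
Consider the matrices $C$ for which some $\beta^0$ has a carrying submanifold whose tangent space $T$ satisfies
\begin{equation}\label{violation}
CT\cap\partial f(\beta^0)=\emptyset.
\end{equation}
They form an open set, because $\partial f(\beta^0)$ is compact. We show that this set is dense. By separation and upper semicontinuity of $\partial f$, there is a vector $b$ with $\langle v,b\rangle\ge1$ for all subgradients $v$ at points near $\beta^*$. Given $C_0$ and a small $\eta$, take $\beta^1,\beta^2$ from Definition~\ref{stack} for $C_0$. Let $\nu$ be the unit vector in the direction of $\beta^1-\beta^2$. By monotonicity, after interchanging the two points if necessary, $\langle v,\nu\rangle\ge0$ on $\partial f(\beta^1)$.

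Put $a=\nu+\eta b$, and let $g$ be the projection of $C_0\nu$ onto $T_1^\perp$. By \eqref{orthogonal}, $\|g-C_0a\|=O(\eta)$. Hence there is a symmetric matrix $C=C_0+O(\eta)$ with $Ca=g$. The functional $\langle\cdot,a\rangle$ vanishes on $CT_1$ and is at least $\eta$ on $\partial f(\beta^1)$. Thus $C$ satisfies \eqref{violation} at $\beta^1$.

It remains to see that \eqref{violation} prevents recovery, by the usual necessity argument for irrepresentability (compare \cite{VPF}). Comparing the objective at $\hat\beta_n$ and at $\beta^0$, and bounding $f$ below by a supporting affine function, gives $\hat u_n=O_P(\alpha_n)$. In particular, $\hat\beta_n$ is consistent. The optimality condition
\[
\alpha_n^{-1}\big(n^{-1/2}X^T\varepsilon-n^{-1}X^TX\hat u_n\big)\in\partial f(\hat\beta_n)
\]
shows that $-C\hat u_n/\alpha_n$ is within $o_P(1)$ of $\partial f(\beta^0)$. On the event of recovery, it is also within $o_P(1)$ of $CT$. These two sets are a positive distance apart.
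\end{proof}

\subsection{Two-step recovery}

We now turn to what can be achieved. In this subsection, $\hat\beta_n$ is the two-step estimator \eqref{twostep} started at least squares, so that $\sqrt n(\hat\beta_n^{(1)}-\beta^0)\overset d\to W\sim\mathcal N(0,\sigma^2C^{-1})$. Our penalties are finite, convex and positively homogeneous. They are therefore Lipschitz, and $\hat\beta_n$ satisfies (A).

Let $p\ge2$, and let $\mathbb S$ be the unit sphere. A closed cone $M$ is \emph{smooth} if $M\cap\mathbb S$ is a $C^\infty$ submanifold. Smooth cones $M_1,\dots,M_k$ \emph{intersect cleanly} if, away from the origin, every intersection $M_J=\bigcap_{j\in J}M_j$ is a smooth submanifold with $T_\beta M_J=\bigcap_{j\in J}T_\beta M_j$.

\begin{theorem}\label{clean}
Let the patterns be defined by smooth cones $M_1,\dots,M_k$.
\begin{enumerate}
\item[i)] If the cones intersect cleanly, there is a convex, positively homogeneous $f$, depending only on the cones, such that
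\[
\pi(\beta^0)\ge\P[\|W\|<\alpha]\qquad\text{for all }\beta^0\in\R^p,\ \alpha>0.
\]
In particular, $\pi^*=1$.
\item[ii)] Otherwise, there is $\beta^*\ne0$ with a stack of height $2$ for every $C$. In particular, $\pi^*\le1/2$.
\end{enumerate}
\end{theorem}

The next result shows that the constant in Theorem~\ref{main} cannot be improved for any $N$.

\begin{theorem}\label{exact}
Let $p=3$, and let $M_1,\dots,M_k$ be the cones over distinct, connected, embedded real-analytic closed curves on $\mathbb S$. Let $N$ be the largest number of these curves that pass through one point with a common tangent line. Then, for every $C$ and $\sigma^2$,
\[
\pi^*=1/N.
\]
The supremum is approached by two-step estimators whose penalties are convex and positively homogeneous, and depend on $\sigma^2C^{-1}$.
\end{theorem}

For example, $N$ circles that touch at one point give $\pi^*=1/N$. Near a tangency, the penalty divides the normal component of the noise into $N$ almost equally likely intervals and assigns one interval to each curve.

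Both theorems are proved in Appendix~\ref{appendix}. The positive parts use the following version of the identification property of partly smooth functions \cite{Lewis,VPF}. We absorb $\alpha$ into $f$, and write $f'(x;\nu)$ for the directional derivative.

\begin{lemma}\label{identification}
Let $f:\R^p\to\R$ be convex, and let $M\ni\beta^0$ be a smooth submanifold such that $f|_M$ is differentiable near $\beta^0$. Let $O\subset\R^p$ be open. Suppose that for each compact $O'\subset O$ and all $x\in M$ close enough to $\beta^0$,
\[
\langle w,\nu\rangle\le f'(x;\nu)\qquad\text{for all }w\in O',\ \nu\perp T_xM.
\]
Then $\hat\beta_n=\Prox_{n^{-1/2}f}(\hat\beta_n^{(1)})$ satisfies $\liminf_n\P[\hat\beta_n\in M]\ge\P[W\in O]$.
\end{lemma}

\begin{proof}
Suppose that $W_n=\sqrt n(\hat\beta_n^{(1)}-\beta^0)$ lies in a fixed compact subset of $O$. Let $x$ minimize the proximal objective over the intersection of $M$ with a small closed ball around $\beta^0$, on which $f$ is $L$-Lipschitz. Comparison with $\beta^0$ shows that $u=\sqrt n(x-\beta^0)$ has norm at most $2(\|W_n\|+L)$. For large $n$, the point $x$ is therefore interior to the ball. With $\xi=W_n-u$, stationarity gives $f'(x;t)=\langle\xi,t\rangle$ for all $t\in T_xM$.

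The component $u^\perp$ of $u$ normal to $T_xM$ tends to zero uniformly. Hence $W_n-u^\perp$ stays in a fixed compact subset of $O$ for large $n$, and $\langle\xi,\nu\rangle\le f'(x;\nu)$ for all $\nu\perp T_xM$. By sublinearity,
\[
f'(x;t+\nu)\ge f'(x;\nu)-f'(x;-t)\ge\langle\xi,t+\nu\rangle.
\]
Thus $\xi=\sqrt n(\hat\beta_n^{(1)}-x)\in\partial f(x)$, which means $\hat\beta_n=x\in M$. Exhausting $O$ by interiors of compact sets and applying the Portmanteau theorem finishes the proof.
\end{proof}

We apply the lemma when all points of $M$ near $\beta^0$ have the pattern $I(\beta^0)$, so that it bounds $\pi(\beta^0)$. If $f'(x;\nu)\ge R\|\nu\|$ for all nearby $x\in M$ and all normal $\nu$, then
\begin{equation}\label{ball}
\pi(\beta^0)\ge\P[\|W\|<R].
\end{equation}
If $M$ is a hypersurface with a continuous unit normal $\nu_x$, and $f'(x;\pm\nu_x)$ are continuous along $M$, then with $\nu=\nu_{\beta^0}$,
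\begin{equation}\label{interval}
\pi(\beta^0)\ge\P\big[-f'(\beta^0;-\nu)<\langle W,\nu\rangle<f'(\beta^0;\nu)\big].
\end{equation}

\section{Examples}

\subsection{Sparse low-rank matrices}

Let $\beta$ be an $m\times q$ matrix, so that $p=mq$. If the pattern is the support, soft thresholding of the entries at level $\alpha/\sqrt n$ gives $\pi\ge\P[\|W\|<\alpha]$ at every signal. If the pattern is the rank, soft thresholding of the singular values gives the same bound, by Weyl's inequality. So $\pi^*=1$ in both cases. The usual way to seek both structures is to add the two penalties \cite{RSV}. The next theorem applies to this and to every other convex penalty.

\begin{theorem}\label{matrices}
Let the pattern of an $m\times q$ matrix consist of its support and its rank. For every $2\le k<\min(m,q)$,
\[
\pi^*\le\binom{m-1}{k-1}^{-(q-k)}.
\]
In particular, $\pi^*\le2^{-0.61p}$ for large square matrices, and $\pi^*\le2^{-(1-o(1))p}$ as $m\to\infty$ and $q/m\to\infty$.
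\end{theorem}

There are at most $(m+1)2^p$ patterns, so the last bound has the exponent of a uniform guess. For $5\times5$ matrices, $k=2$ gives $\pi^*\le1/64$. For $10\times10$ matrices, $k=4$ gives $\pi^*\le84^{-6}<3\cdot10^{-12}$.

\begin{proof}
Split off the first row and the first $k$ columns:
\[
\beta=\begin{pmatrix}a^T&s^T\\B&Y\end{pmatrix},\qquad a\in\R^k,\quad s\in\R^{q-k},\quad B\in\R^{(m-1)\times k}.
\]
Fix $(a_0,B_0)$ such that all $k\times k$ minors of the first $k$ columns are non-zero. Choose $0<c<1$ such that this remains true on the closed ball of radius $c$ around $(a_0,B_0)$.

Suppose these minors of $(a,B)$ are non-zero, and let $J$ be a set of $k-1$ rows of $B$. The equations $a^Tx=1$, $B_Jx=0$ have a unique solution $x$. Put $y_J(a,B)=Bx$. This vector vanishes exactly on $J$, since a further zero would make a minor vanish. It is smooth in $(a,B)$ and homogeneous of degree one in $B$. For each of the $N=\binom{m-1}{k-1}^{q-k}$ lists $\mathbf J=(J_1,\dots,J_{q-k})$, define
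\[
\Phi_{\mathbf J}(a,B,s)=\big(s_1y_{J_1}(a,B),\ \dots,\ s_{q-k}y_{J_{q-k}}(a,B)\big).
\]

We apply Lemma~\ref{sheets} to the sheets $Y=\Phi_{\mathbf J}(a,B,s)$. Take $T=\{Y=0\}$, $r_\tau=c\tau$, and let $z_\tau\in T$ have coordinates $(a,B,s)=(a_0,\tau B_0,\tau\mathbf 1)$. On the ball of radius $r_\tau$ around $z_\tau$, the identity
\[
\Phi_{\mathbf J}(a,B,s)=\tau^2\Phi_{\mathbf J}(a,B/\tau,s/\tau)
\]
gives $\Phi_{\mathbf J}=O(\tau^2)$ and $D\Phi_{\mathbf J}=O(\tau)$. All $s_l$ are non-zero there, so the zeros of $Y$ determine $\mathbf J$, and the sheets are disjoint.

A matrix on sheet $\mathbf J$ has rank $k$. Consider a nearby matrix with the same rank and support. Its first $k$ columns span its column space, so its column $k+l$ is $(a^Tx,Bx)$ for some $x$. We have $a^Tx=s_l$ and $B_{J_l}x=0$, hence $Bx=s_ly_{J_l}(a,B)$. The matrix thus lies on the same sheet, so the sheets carry the pattern. Lemma~\ref{sheets} and Theorem~\ref{main} give $\pi^*\le1/N$.

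For $m=q$, take $k=\lfloor0.3m\rfloor$. Then $p^{-1}\log_2N\to0.7H(0.3)>0.616$, where $H$ is the binary entropy. For $q/m\to\infty$, take $k=\lceil m/2\rceil$. Then $\log_2N=(q-k)(m-O(\log m))$.
\end{proof}

The stack just constructed sits at a non-zero matrix. Hence Proposition~\ref{strong} also applies, to every norm.

\begin{example}\label{twobytwo}
For $2\times2$ matrices, $\pi^*=1/2$. For the upper bound, apply Lemma~\ref{sheets} to the sheets $\beta_{22}=0$ and $\beta_{22}=\beta_{12}\beta_{21}/\beta_{11}$, over the ball of radius $\tau/2$ around $(\beta_{11},\beta_{12},\beta_{21})=(1,\tau,\tau)$.

For the lower bound, use the two-step estimator with the penalty $\alpha(\|\beta\|_1+\|\beta\|_*)$. If $\beta$ has at most two non-zero entries, the nuclear norm has a subgradient with the same support as $\beta$, and \eqref{ball} holds with $R=\alpha$. Invertible matrices without zeros form an open set, where $\pi=1$. The remaining patterns are hypersurfaces, and the interval in \eqref{interval} has the form $(\alpha(\theta-1),\alpha(\theta+1))$. There are two cases.
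\begin{itemize}
\item If $\beta$ has exactly one zero, say $\beta_{22}$, then $\theta=U_{22}$, where $U$ is the orthogonal polar factor of $\beta$. If $|\theta|=1$, then $U$ is diagonal, and the positive definite matrix $U^T\beta$ has a zero on its diagonal. So $|\theta|<1$.
\item If $\beta$ has no zeros and is a multiple of $uv^T$, with unit vectors $u,v$, then the normal is $u_\perp v_\perp^T$. Here $|\theta|=\big||u_1|-|u_2|\big|\cdot\big||v_1|-|v_2|\big|<1$.
\end{itemize}
The interval always contains $(0,\alpha)$ or $(-\alpha,0)$, so $\inf\pi\ge\frac12\P[\|W\|<\alpha]$.

This example also shows that the order of the quantifiers matters. Since $|\theta|<1$, we have $\pi(\beta^0)\to1$ as $\alpha\to\infty$ for each fixed signal. Yet no value of $\alpha$ brings the worst case above $1/2$.
\end{example}

\subsection{Gaussian directed acyclic graphs}

Let $\Theta$ be the set of positive definite $m\times m$ precision matrices. The Gaussian model of a directed acyclic graph $D$ is
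\[
M_D=\{LL^T:\ L_{jj}>0\text{ for all }j,\ \ L_{ij}=0\text{ for }i\ne j\text{ unless }i\to j\}.
\]
The Cholesky factorization in a topological order of $D$ shows that $M_D$ is a closed smooth submanifold of $\Theta$. A \emph{v-structure} is a triple $i\to l\leftarrow j$ in which $i$ and $j$ are distinct and not adjacent. Two graphs are Markov equivalent exactly when they have the same skeleton and the same v-structures \cite{VP}. Models with a common skeleton are tangent at the identity \cite{Evans}, and Theorem~\ref{main} turns this into a bound for all the estimators in Example~\ref{procedures} b) and c).

\begin{proposition}\label{dags}
Let the patterns be defined by the sets $M_D$. If some skeleton supports $N$ Markov equivalence classes, then $\pi^*\le1/N$. In particular, for $m=2h\ge4$,
\[
\pi^*\le\frac{2}{(h!)^2}\le\frac{2^{m+1}}{m!}.
\]
\end{proposition}

\begin{proof}
Let $T$ consist of the symmetric matrices supported on the diagonal and on the edges of the skeleton. For $L=\mathbb I+H$ we have $LL^T=\mathbb I+H+H^T+HH^T$. So for any $D$ with this skeleton, $M_D$ coincides near $\mathbb I$ with $\{\mathbb I+t+\phi_D(t):t\in T\}$, where $\phi_D$ is a smooth map into $T^\perp$ and
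\[
\phi_D(t)_{ij}=\sum_{l:\ i\to l\leftarrow j}t_{il}t_{jl}+O(\|t\|^3)
\]
for non-adjacent $i\ne j$. Different equivalence classes have different quadratic terms. Choose a closed ball in $T$, with center $t_0$ and radius $c$, at each point of which these $N$ quadratic maps take distinct values. Lemma~\ref{sheets} applies with $z_\tau=\mathbb I+\tau t_0$ and $r_\tau=c\tau$. Theorem~\ref{main} gives the first claim.

For the second, orient the complete bipartite graph on $\{a_1,\dots,a_h\}$ and $\{b_1,\dots,b_h\}$ along an order
\[
a_{\rho(1)},\,b_{\rho'(1)},\,a_{\rho(2)},\,b_{\rho'(2)},\,\dots,
\]
where $\rho,\rho'$ are permutations. The parents of a vertex are pairwise non-adjacent, so the v-structures determine every parent set of size at least two. The parents of $b_{\rho'(i)}$ are $a_{\rho(1)},\dots,a_{\rho(i)}$. The class therefore determines $\rho'$, and it determines $\rho$ up to interchanging the first two values. Hence $N\ge(h!)^2/2$.
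\end{proof}

\section{Discussion}

The two-step guarantee of \cite{HWBK} extends to all smooth cones that intersect cleanly, and to no other finite family of smooth cones. The failure of the Fused Lasso can be corrected by changing the penalty. The failure at a tangency belongs to the model itself, and it persists for every estimator that satisfies (A).

Our bounds concern the worst case over fixed signals. The unfavorable signals lie close to the point $\beta^*$, and how close depends on the estimator. Theorem~\ref{main} does not cover slower estimators, for which we have only Proposition~\ref{strong}. It also does not cover penalties learned from the data, such as that of the Adaptive Lasso \cite{Zou}. For the models in Section~4, it thus gives a reason to prefer adaptive or non-convex methods.

We determined $\pi^*$ for clean families, for cones over analytic curves in $\R^3$, and for $2\times2$ matrices. For larger matrices and for directed graphs we have proved only upper bounds, and the exact values remain open.

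\appendix
\section{Appendix}\label{appendix}

We write $d_M(x)$ for the Euclidean distance from $x$ to a set $M$. A function $F$ is \emph{semiconvex} if $F+A\|\cdot\|^2$ is convex for some constant $A$.

\subsection{From the sphere to a penalty}

\begin{lemma}\label{cone}
Let $F:\R^p\to\R$ be semiconvex and let $R>0$. For all sufficiently large $K$, the function
\[
f(x)=\|x\|\big(K+F(x/\|x\|)\big),\qquad f(0)=0,
\]
is convex and satisfies $f\ge R\|\cdot\|$. Moreover, $f'(x;\nu)=F'(x/\|x\|;\nu)$ for $x\ne0$ and $\nu\perp x$.
\end{lemma}

\begin{proof}
On $\mathbb S$, the function $F$ agrees with the finite convex function $F+A\|\cdot\|^2-A$. Its supporting affine functions at points $y\in\mathbb S$ give $F(x)=\sup_y\{\langle v_y,x\rangle+b_y\}$ on $\mathbb S$, with bounded $b_y$. Hence
\[
f(x)=\sup_y\{\langle v_y,x\rangle+(K+b_y)\|x\|\},
\]
which is convex for large $K$. The lower bound holds because $F$ is bounded on $\mathbb S$. The last claim follows from $\|x+s\nu\|=\|x\|+O(s^2)$ and the local Lipschitz continuity of $F$.
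\end{proof}

\subsection{Proof of Theorem~\ref{clean} i)}

We add up distances to the intersections, each cut off to a narrow tube. The nested tubes follow the idea of control data for stratified sets \cite{Mather}. The work lies in keeping the sum semiconvex.

\medskip\noindent\emph{Step 1: distances.}
Discard any $M_i$ equal to $\R^p$. Let $\mathcal L$ be the family of non-empty sets $M_J\cap\mathbb S$ with $J\ne\emptyset$. These are compact submanifolds of codimension at least two in $\R^p$. The family is closed under non-empty intersections, and these intersections are clean.

There is $\kappa\in(0,1/2)$ such that
\begin{equation}\label{regular}
\max(d_M,d_{M'})\ge2\kappa\,d_{M\cap M'}\qquad\text{for }M,M'\in\mathcal L\text{ with }M\cap M'\ne\emptyset.
\end{equation}
Otherwise, by compactness, there would be points $x_l\to x\in M\cap M'$ at which both $d_M$ and $d_{M'}$ are $o(d_{M\cap M'})$. Consider the unit vectors pointing to $x_l$ from a nearest point of $M\cap M'$. Any limit of them would be normal to $M\cap M'$ and tangent to both $M$ and $M'$, contradicting cleanness.

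Let $L\in\mathcal L$. In a tubular neighborhood of $L$, every $x$ has a unique nearest point $x_L\in L$, and $h_L=d_L^2/2$ is smooth. At points of $L$, the Hessian of $h_L$ is the projection onto the normal space. Hence, in this neighborhood and off $L$,
\begin{equation}\label{hessian}
\nabla d_L=\frac{x-x_L}{d_L},\qquad\nabla^2d_L=\frac{Q_L}{d_L}+O(1),
\end{equation}
where $Q_L=Q_L(x)$ is the orthogonal projection with kernel $T_{x_L}L\oplus\R(x-x_L)$.

\medskip\noindent\emph{Step 2: the building blocks.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $M\in\mathcal L$, put $\rho_M=0$ on $M$, and elsewhere
\[
\rho_M=d_M\prod_{A\in\mathcal L,\ A\subsetneq M}\chi\Big(\frac{d_M}{\kappa\,d_A}\Big).
\]
This function is continuous, and $0\le\rho_M\le d_M$. In this step, $d_M(x)>0$ is small, and all constants depend only on $\mathcal L$, $\kappa$ and $\chi$.

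Call $A\subsetneq M$ \emph{active} for $M$ at $x$ if $d_A(x)\le2d_M(x)/\kappa$. The factors of the inactive sets equal one near $x$. Near $x$, therefore, $\rho_M$ is a smooth function, homogeneous of degree one, of $d_M$ and of the distances to the active sets. These distances are all comparable. So $\rho_M$ is smooth near $x$, and its gradient is a combination of their gradients with bounded coefficients.

If $M$ has no active set, then $\rho_M=d_M$ near $x$, and \eqref{hessian} applies. Otherwise, we claim that some $L\subsetneq M$ in $\mathcal L$ has no active set at $x$ and satisfies
\begin{equation}\label{domination}
d_L(x)\le c\,d_M(x),\qquad\nabla^2\rho_M(x)\succeq-c\,\frac{Q_L}{d_L}-c\,\mathbb I.
\end{equation}

The active sets of $M$ all pass close to $x$, so by compactness their intersection $L_1$ is non-empty. By \eqref{regular}, $d_{L_1}=O(d_M)$. If $L_1$ has active sets, we repeat the argument with $L_1$ in place of $M$. After at most $|\mathcal L|$ steps we reach a set $L$ with no active set. It is contained in all the active sets of $M$, and $d:=d_L(x)=O(d_M(x))$.

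Let $A$ range over $M$ and its active sets. Near $x$, write $\rho_M=\Phi((h_A)_A)$, where $\Phi$ is smooth on the open positive orthant and homogeneous of degree $1/2$. Every $h_A(x)$ is of order $d^2$. Since $x_L\in A$, the second-order Taylor polynomial of $h_A$ at $x_L$ is
\[
\bar h_A(y)=\tfrac12\|\Pi_A(y-x_L)\|^2,
\]
where $\Pi_A$ is the projection onto $(T_{x_L}A)^\perp$. At $x$, the derivatives of $h_A-\bar h_A$ of order $j=0,1,2$ are $O(d^{3-j})$. The derivatives of $\Phi$ of order $j$ are $O(d^{1-2j})$. Put $\bar\rho=\Phi((\bar h_A)_A)$. The chain rule now gives
\[
\nabla^2\rho_M(x)=\nabla^2\bar\rho(x)+O(1),\qquad\nabla^2\bar\rho(x)=O(1/d).
\]
The function $\bar\rho$ is homogeneous of degree one around $x_L$. It is also invariant under translations by $T_{x_L}L$, which is contained in every $T_{x_L}A$. Its Hessian at $x$ therefore annihilates $\ker Q_L$. This proves \eqref{domination}.

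\medskip\noindent\emph{Step 3: semiconvexity.}
Proceeding from the largest sets to the smallest, choose weights $K_M\ge2$ with
\[
K_L\ge c\sum_{M\supsetneq L}K_M.
\]
Given a small $r>0$, choose radii $0<r_M\le r$ with $c\,r_M<r_L/2$ whenever $L\subsetneq M$. Define
\[
F=\sum_{M\in\mathcal L}K_M\,\chi_M\,\rho_M,\qquad\chi_M=\chi(d_M/r_M).
\]
Let $x$ lie outside all members of $\mathcal L$. Only the terms with $d_M(x)\le r_M$ contribute to the Hessian. For these, $\nabla^2(\chi_M\rho_M)=\chi_M\nabla^2\rho_M+O(1)$, with a constant that may depend on the radii.

Up to bounded terms, a set $M$ with no active set contributes $K_M\chi_MQ_M/d_M\succeq0$. Any other $M$ contributes at least $-cK_MQ_L/d_L$, with $L$ from \eqref{domination}. This $L$ has no active set and $\chi_L(x)=1$, so it contributes $K_LQ_L/d_L$. By the choice of the weights, this absorbs all negative terms assigned to $L$. Hence $\nabla^2F$ is bounded below outside the members of $\mathcal L$.

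These members have codimension at least two, so a dense set of line segments avoids them. Since $F$ is continuous, it is semiconvex.

\medskip\noindent\emph{Step 4: growth in normal directions.}
Let $x$ lie in some member of $\mathcal L$, let $S$ be the smallest member containing $x$, and let $\nu\perp T_xS$. The terms $\chi_M\rho_M$ are of four kinds.
\begin{itemize}
\item If $M=S$, the term equals $d_S$ near $x$. It vanishes on $S$, and its derivative in the direction $\nu$ is $\|\nu\|$.
\item If $M\supsetneq S$, the term is non-negative and vanishes on $S$.
\item If $x\notin M$ and $M\not\subset S$, the term vanishes near $x$. For $M\cap S=\emptyset$, this holds once $r$ is small. Otherwise $A=M\cap S\subsetneq M$, and \eqref{regular} gives $d_M(x)\ge2\kappa\,d_A(x)>0$.
\item If $M\subsetneq S$, the term is smooth near $x$. Its gradient is a combination of vectors $(x-x_A)/d_A$, with $A\subset M$ and $d_A=O(r)$. The coefficients are bounded independently of the radii, because $\rho_M\le r_M$ on the support of $\chi_M$. Both $x$ and $x_A$ lie on $S$, so $|\langle x-x_A,\nu\rangle|=O(d_A^2)\|\nu\|$. The derivative of the term in the direction $\nu$ is thus $O(r)\|\nu\|$.
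\end{itemize}
It follows that $F|_S$ is smooth near $x$. The weights do not depend on $r$, so for small $r$,
\[
F'(x;\nu)\ge(K_S-O(r))\|\nu\|\ge\|\nu\|,
\]
uniformly in $x$.

Let $f$ be given by Lemma~\ref{cone} with $R=1$. If $\beta^0\ne0$ and $I(\beta^0)\ne\emptyset$, apply \eqref{ball} to $\alpha f$ and $M=M_{I(\beta^0)}$. If $\beta^0=0$, apply it with $M=\{0\}$. If $I(\beta^0)=\emptyset$, the pattern is constant near $\beta^0$, and $\pi(\beta^0)=1$. \qed

\subsection{Proof of Theorem~\ref{clean} ii)}

Take a minimal $J$ for which cleanness fails, and pick $j\in J$. Then $M=M_{J\setminus\{j\}}$ and $M'=M_j$ are submanifolds away from the origin. There is a non-zero $\beta^*\in M\cap M'$ near which $M\cap M'$ is not a submanifold with tangent space $T_{\beta^*}M\cap T_{\beta^*}M'$ at $\beta^*$.

Near $\beta^*$, write $M'=\{G=0\}$ for a submersion $G$. Let $\Pi$ be the orthogonal projection onto $DG(\beta^*)T_{\beta^*}M$. By the implicit function theorem, $L=\{x\in M:\Pi G(x)=0\}$ is a submanifold near $\beta^*$. It contains $M\cap M'$ locally, and
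\[
T_{\beta^*}L=T_{\beta^*}M\cap T_{\beta^*}M'.
\]
By the choice of $\beta^*$, it cannot coincide with $M\cap M'$ near $\beta^*$. So there are points $x_l\in L\setminus M'$ tending to $\beta^*$. The differential of $G|_L$ vanishes at $\beta^*$. Comparing $x_l$ with a nearest point of $M\cap M'$, we obtain
\[
d_{M'}(x_l)=O(\|G(x_l)\|)=o\big(d_{M\cap M'}(x_l)\big).
\]

We finish with a variational argument of the kind used in the study of transversality \cite{DIL}. Fix $C$ and $\eta>0$, and write $\|z\|_C=(z^TCz)^{1/2}$. Let $(y_l,y_l')$ minimize
\[
\|y-y'\|_C+\eta\|y-x_l\|\qquad\text{over }y\in M,\ y'\in M'.
\]
The minimum is $O(d_{M'}(x_l))$. Hence $y_l,y_l'\to\beta^*$, and $\|y_l-x_l\|<d_{M\cap M'}(x_l)$ for large $l$. In particular, $y_l\notin M'$, so $y_l\ne y_l'$. The first-order conditions read
\[
\langle Ct',y_l-y_l'\rangle=0,\qquad|\langle Ct,y_l-y_l'\rangle|\le\eta\|t\|\,\|y_l-y_l'\|_C
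\]
for $t'\in T_{y_l'}M'$ and $t\in T_{y_l}M$. Both $M$ and $M'$ carry the pattern at their non-zero points. As $\eta$ was arbitrary, we have a stack of height $2$, and Theorem~\ref{main} gives $\pi^*\le1/2$. \qed

\subsection{Proof of Theorem~\ref{exact}}

Write $S_i=M_i\cap\mathbb S$. By analyticity, the set $Z$ of points that lie on at least two curves is finite.

\medskip\noindent\emph{Upper bound.}
There is nothing to prove if $N=1$. Otherwise, let $N$ curves be tangent at $\beta^*$, and let $T$ be the common tangent plane of their cones. Near $\beta^*$, the cones are graphs over $T$ of smooth functions that vanish at $\beta^*$ together with their first derivatives. There, they meet only on the ray through $\beta^*$. Take a unit vector $t_0\in T$ orthogonal to $\beta^*$. Lemma~\ref{sheets} applies with $z_\tau=\beta^*+\tau t_0$ and $r_\tau=\tau/2$. Thus $\pi^*\le1/N$.

\medskip\noindent\emph{Lower bound.}
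Fix $\delta>0$, and choose $R$ with $\P[\|W\|<R]>1-\delta$. We first construct a semiconvex function near a point $z\in Z$, using the orthogonal projection $w$ onto the plane $z^\perp$ as a chart.

Each curve through $z$ has two branches, and each branch is tangent to a ray in $z^\perp$. Fix such a ray $\ell$. Write $w=se_1+te_2$, where $e_1,e_2$ are orthonormal and $e_1$ spans $\ell$. For small $s>0$, the branches tangent to $\ell$ are graphs $t=\phi_i(s)$ with
\[
\phi_1(s)<\dots<\phi_m(s),\qquad m\le N,
\]
where the $\phi_i$ are smooth near $0$ and $\phi_i(0)=\phi_i'(0)=0$. Choose real numbers $q_0<\dots<q_m$ such that
\begin{equation}\label{quantiles}
\P[q_{i-1}<\langle W,e_2\rangle<q_i]>1/N-\delta,\qquad i=1,\dots,m.
\end{equation}
Put $\psi_j=\sum_{i\le j}(q_i-q_{i-1})\phi_i$. For small $s>0$, define
\[
H_\ell(w)=q_0t+\sum_{i=1}^m(q_i-q_{i-1})\big(t-\phi_i(s)\big)_+=\max_{0\le j\le m}\{q_jt-\psi_j(s)\}.
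\]
Let $\theta_\ell\ge0$ be smooth away from $0$, homogeneous of degree zero, and equal to one in a conic neighborhood of $\ell$. We take it to be supported in a narrow cone around $\ell$, so that the cones of different rays meet only at $0$. Set
\[
G_z(w)=K_z\|w\|+\sum_\ell\theta_\ell(w)H_\ell(w),\qquad G_z(0)=0.
\]
We have $\theta_\ell H_\ell=\max_j\{q_jt\theta_\ell-\psi_j\theta_\ell\}$. The function $q_jt\theta_\ell$ is smooth away from $0$ and homogeneous of degree one, so it becomes convex after adding a large multiple of $\|w\|$. The function $\psi_j\theta_\ell$ has a Lipschitz gradient near $0$, because $\psi_j(0)=\psi_j'(0)=0$. For large $K_z$, therefore, $G_z$ is semiconvex and $G_z\ge R\|w\|$ near $0$.

Now let
\[
F_0(x)=\sum_{z\in Z}\zeta_z(x)\,G_z\big(x-\langle x,z\rangle z\big),\qquad x\in\R^3,
\]
where the $\zeta_z\ge0$ are smooth, equal one near $z$, and have small disjoint supports. On the support of $\zeta_z$, the second factor is a supremum of quadratic polynomials with bounded coefficients. Each summand is thus a supremum of functions with uniformly bounded Hessians. Hence $F_0$ is semiconvex, and it is Lipschitz with some constant $L_0$.

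For $x\in S_i\setminus Z$, let $\nu_x$ be a locally continuous unit normal of $M_i$. By the first formula for $H_\ell$, the restriction of $F_0$ to $S_i\setminus Z$ is smooth, and $F_0'(x;\pm\nu_x)$ are continuous along it. Let $x\to z$ along the $j$th branch tangent to $\ell$, with the normal oriented so that $\nu_x\to e_2$. The gradient of $\|w\|$ tends to $e_1$, and the derivatives of $\psi_0,\dots,\psi_m$ tend to zero. Consequently,
\[
F_0'(x;\nu_x)\to q_j,\qquad-F_0'(x;-\nu_x)\to q_{j-1}.
\]
By \eqref{quantiles}, we obtain
\begin{equation}\label{enough}
\P\big[-F_0'(x;-\nu_x)<\langle W,\nu_x\rangle<F_0'(x;\nu_x)\big]>1/N-\delta
\end{equation}
for all $x\in S_i\setminus Z$ outside some compact set $E_i\subset S_i\setminus Z$.

To deal with the sets $E_i$, put
\[
F=F_0+(L_0+R)\sum_i\zeta_i\,d_{S_i}.
\]
Here $\zeta_i\ge0$ is smooth and equals one on $E_i$. Its support is a compact subset of a tubular neighborhood of $S_i$ and misses the other curves. By \eqref{hessian} and the segment argument of Step~3 above, the new terms are semiconvex. They vanish on the curves and near $Z$. They can only enlarge the intervals in \eqref{enough}, and on $E_i$ they make these intervals contain $(-R,R)$. So \eqref{enough} holds for $F$ on all of $S_i\setminus Z$.

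Let $f$ be given by Lemma~\ref{cone}, and take $\alpha=1$ in \eqref{twostep}. On the cone over $S_i\setminus Z$, inequality \eqref{interval} gives $\pi>1/N-\delta$. On the ray through $z\in Z$ we have $f'(x;\nu)\ge R\|\nu\|$ for all $\nu\perp z$, so \eqref{ball} gives $\pi>1-\delta$. The same bound holds at the origin, and $\pi=1$ outside the cones. Since $\delta$ was arbitrary, $\pi^*\ge1/N$. \qed

\end{document}
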